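# Annealing at Absolute Zero: The Exact Gain from Successive Moreau Envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion at absolute zero (DAZ) samples from $\pi\propto e^{-G}$ by taking Langevin steps on Moreau envelopes of $G$ with decreasing parameters. We ask how much a succession of envelopes gains over the best single one, and answer this for log-concave targets. From a cold start, DAZ reaches total variation error $\varepsilon$ on every nearly isotropic log-concave target in $\tilde O(d^2\varepsilon^{-4})$ steps. No smoothness, Lipschitz continuity or strong convexity is needed, and hard constraints are allowed. With step size equal to the Moreau parameter, every schedule needs $\Omega(d^2\varepsilon^{-2})$ steps in the worst case. At fixed accuracy, a single envelope needs $\tilde\Theta(d^3)$ steps from a minimizer of $G$ and $\tilde\Theta(d^{5/2})$ steps from the barycenter. Better isoperimetry of the smoothed targets cannot explain the gain, since their Poincaré constants can be of order $d^2$. We use instead a transport inequality which bounds the distance to $\pi$ by the entropy relative to a smoothed target.

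## I. Introduction

We consider the task of drawing a sample from
$$\pi(x)=\frac{e^{-G(x)}}{Z},\qquad Z=\int_{\mathbb R^d}e^{-G(y)}\,dy,$$
where $G$ is convex and is accessed through its proximal map. The potential may have kinks and may take the value $+\infty$. The Moreau–Yosida unadjusted Langevin algorithm (MYULA) [5] replaces $G$ by its Moreau envelope with one small parameter. Habring, Falk and Pock [1] instead pass through a decreasing sequence of parameters, in analogy with annealed Langevin sampling [6], and call the method *diffusion at absolute zero* (DAZ). In their experiments it converges much faster than MYULA.

This raises the question of what the succession of envelopes is worth, and whether some other schedule would be worth more than a geometric one. Call $\pi$ *nearly isotropic* if $\frac14 I\preceq\operatorname{Cov}(\pi)\preceq4I$. Take each step size equal to the current Moreau parameter, and let the schedule depend only on $d$ and on a small fixed accuracy $\varepsilon$. We determine, up to logarithmic factors, the least number of steps that brings the last iterate within total variation distance $\varepsilon$ of every nearly isotropic log-concave target:

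| Starting point | Best single envelope | Best succession of envelopes |
|---|---|---|
| a minimizer of $G$ | $d^{3}$ | $d^2$ |
| the barycenter of $\pi$ | $d^{5/2}$ | $d^2$ |

The upper bounds are in Corollary 1 and the lower bounds in Propositions 2 and 3. Corollary 1 follows from a bound for arbitrary log-concave targets (Proposition 1), in which the cost of DAZ depends only logarithmically on the initial distance.

### A. Proximal Langevin Sampling and Cold Starts

For DAZ, [1] proves continuity of the curve of smoothed targets and [2] proves ergodicity at each fixed level. Convergence of the whole annealing procedure is shown in [3] under regularity assumptions on the path. We know of no earlier sharp comparison with MYULA.

For targets on a convex body with fixed inner and outer radii, total variation bounds of $\tilde O(d^7)$ steps for projected Langevin sampling of the uniform law [7] and $\tilde O(d^5\varepsilon^{-6})$ steps for MYULA [8] are known. For $L$-Lipschitz potentials with Poincaré constant $C_P$, Lehec [9] reaches $W_2^2\le\varepsilon d$ from a Gaussian start in $\tilde O(C_P^3L^2d^2\varepsilon^{-2})$ subgradient steps. For the same class, Proposition 1 gives total variation error $\varepsilon$ in $\tilde O(C_PL^2\varepsilon^{-4})$ proximal steps. Xin and Zhang [10], [11] improve the dependence of MYULA on the accuracy when the potential is a smooth strongly convex function plus a Lipschitz one.

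Among general log-concave samplers, the best cold-start bound we are aware of for nearly isotropic targets is $\tilde O(d^{5/2})$, due to Kook and Vempala [12]. Our exponent is smaller, but their method needs only function values and attains high accuracy.

Our one-step estimate (Lemma 3) follows the Wasserstein splitting analyses of Durmus, Majewski and Miasojedow [13] and Bernton [14]. For convex bodies, the normalizing constants of the envelopes were bounded through the inradius in [8]. Alternating a sublinear rate with an error bound, as in Lemma 5, is the restart technique from optimization [15]. Our additions are the error bound that makes a restart possible (Lemmas 1 and 2), the resulting complexity, and the matching lower bounds.

## II. Annealing at Absolute Zero

For $t>0$ let
$$M_G^t(x)=\min_y\;G(y)+\frac1{2t}\|x-y\|^2,$$
and let $\operatorname{prox}_{tG}(x)$ be the minimizer. Put $Z_t=\int e^{-M_G^t}$ and $\pi^t=e^{-M^t_G}/Z_t$. We study the method of [1] with the whole potential inside the envelope, which is the case $F\equiv0$ there.

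**Algorithm 1 (DAZ).** For $n=N,\dots,1$, repeat $K_n$ times, each time with a fresh $\xi\sim\mathcal N(0,I)$:
$$X\leftarrow X-\frac{\tau_n}{t_n}\big(X-\operatorname{prox}_{t_nG}(X)\big)+\sqrt{2\tau_n}\,\xi .$$

Here $t_1\le\dots\le t_N$ and $\tau_n\le t_n$. Constant parameters give MYULA. For $\tau_n=t_n$ the update is the proximal Langevin step of [4].

We write $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. The letters $c,C$ denote positive absolute constants, and $\tilde O$ hides logarithmic factors.

### A. Complexity of Diffusion at Absolute Zero

**Assumption 1.**

1. $G$ is convex and lower semicontinuous, $0<Z<\infty$, and $\min G=0$.
2. $\operatorname{Var}_\pi f\le C_P\int\|\nabla f\|^2d\pi$ for all smooth $f$.
3. $G\le h$ on a closed ball of radius $r$, and $\Lambda\ge(d+h)/r$.

Every log-concave density satisfies this for some finite $C_P$ and $\Lambda$. If $G$ is $L$-Lipschitz, the ball of radius $d/L$ around a minimizer gives $\Lambda=2L$.

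We use two known results. The first is due to Bobkov, Gentil and Ledoux [16, Corollary 5.1]; see also [17, Theorem 22.25]. There is an absolute constant $C_0$ such that, with
$$\sigma=C_0\sqrt{C_P},\qquad \omega(z)=\min\Big\{\frac{\|z\|^2}{\sigma^2},\frac{\|z\|}{\sigma}\Big\},\qquad \mathcal T(\mu,\nu)=\inf_{X\sim\mu,\,Y\sim\nu}\mathbb E\,\omega(X-Y),$$
every probability measure $\nu$ satisfies
$$\mathcal T(\nu,\pi)\le \mathrm{KL}(\nu\|\pi).\tag{1}$$

The second is [13, Lemma 5]. Let $H(\mu)=\int\mu\log\mu$. If $\rho,\nu$ have finite second moments, $H(\nu)<\infty$, and $\mu=\rho*\mathcal N(0,2\tau I)$, then
$$W_2^2(\mu,\nu)\le W_2^2(\rho,\nu)+2\tau\big(H(\nu)-H(\mu)\big).\tag{2}$$

All errors at level $t$ will be measured by
$$\kappa(t)=5\big(\Lambda\sqrt t+\Lambda^2t\big).$$

**Lemma 1.** *Let $\bar x$ be the barycenter of $\pi$. Then*
$$\|y-\bar x\|\le2\sigma\,(d+G(y))\quad\text{for all }y.\tag{3}$$
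*Moreover, every $\frac1{2\sigma}$-Lipschitz function $g$ satisfies*
$$\int e^{g-M_G^t}\,dx\le e^{\kappa(t)}\int e^{g-G}\,dx.\tag{4}$$
*In particular, $0\le\log(Z_t/Z)\le\kappa(t)$ and $\mathrm{TV}(\pi^t,\pi)\le\kappa(t)$.*

*Proof.* Let $G(y)<\infty$ and let $\nu$ be the law of $(y+X)/2$ for $X\sim\pi$. Convexity and $G\ge0$ give $G(2x-y)\ge G(x)-G(y)$, hence $\nu\le2^de^{G(y)}\pi$. The means of $\nu$ and $\pi$ differ by $(y-\bar x)/2$, and $\omega(z)\ge\|z\|/\sigma-\frac14$. So (1) yields
$$\frac{\|y-\bar x\|}{2\sigma}-\frac14\le d\log2+G(y),$$
which implies (3).

Translate so that the ball in Assumption 1 is centered at $0$. Applying (3) to $y$ and to $0$ gives $\|y\|\le2\sigma(2d+h+G(y))$. Fix $x$, let $p=\operatorname{prox}_{tG}(x)$, and take $\eta>0$ with $\eta\ge\|x-p\|/r$. The point $y=x/(1+\eta)$ is a convex combination of $p$ and $(x-p)/\eta$, and the latter lies in the ball. Therefore
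$$(1+\eta)G(y)\le G(p)+\eta h .$$
Since $x-y=\eta y$, we also have $g(x)\le g(y)+\eta(2d+h+G(y))$. Combining the two, the terms $\eta G(y)$ cancel:
$$g(x)-G(p)\le g(y)-G(y)+2\eta(d+h).$$

Now let $\eta=R\sqrt t/r$, where $R$ is the norm of a standard Gaussian vector in $\mathbb R^2$. The event $\eta\ge\|x-p\|/r$ has probability $e^{-\|x-p\|^2/2t}$. Hence
$$e^{g(x)-M_G^t(x)}\le\mathbb E\Big[e^{2\eta(d+h)}\,e^{(g-G)(x/(1+\eta))}\Big].$$
Integration in $x$ produces the Jacobian $(1+\eta)^d\le e^{\eta d}$, so (4) holds with the constant $\mathbb Ee^{3\Lambda\sqrt tR}$. By Gaussian concentration, $\mathbb Ee^{uR}\le e^{\sqrt2u+u^2/2}$ for $u\geq0$. The constant is thus at most $e^{\kappa(t)}$.

The last claims follow from $g=0$ and from $M_G^t\le G$, which gives $\pi^t\ge(Z/Z_t)\pi$. ∎

The next lemma is the error bound. The entropy in it is relative to $\pi^t$, while the distance and the constant $\sigma$ belong to $\pi$.

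**Lemma 2.** *For every $t>0$ and every probability measure $\mu$,*
$$\mathcal T(\mu,\pi)\le4\big(\mathrm{KL}(\mu\|\pi^t)+\kappa(t)\big).$$

*Proof.* For bounded continuous $f$ put $Qf(x)=\inf_y\{f(y)+\omega(x-y)\}$ and $g=Qf/4$. As $\omega$ is $\frac2\sigma$-Lipschitz, $g$ is bounded and $\frac1{2\sigma}$-Lipschitz. By (1), every $\nu$ satisfies $\int g\,d\nu\le\frac14\int f\,d\pi+\frac14\mathrm{KL}(\nu\|\pi)$. The Gibbs variational principle then gives $\log\int e^gd\pi\le\frac14\int f\,d\pi$. Using the same principle, (4) and $Z_t\ge Z$,
$$\int g\,d\mu\le\mathrm{KL}(\mu\|\pi^t)+\log\int e^gd\pi^t\le\mathrm{KL}(\mu\|\pi^t)+\kappa(t)+\frac14\int f\,d\pi .$$
By Kantorovich duality [17, Theorem 5.10], the supremum of $\int Qf\,d\mu-\int f\,d\pi$ over $f$ is $\mathcal T(\mu,\pi)$. ∎

In the next two lemmas $\tau\le t$ are fixed. We write $\mu_k$ for the law after $k$ steps and assume $W:=W_2(\mu_0,\pi)<\infty$.

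**Lemma 3.** *For every $K\ge1$,*
$$\frac1K\sum_{k=1}^K\mathrm{KL}(\mu_k\|\pi^t)\le\frac{W^2}{K\tau}+\Big(1+\frac2K\Big)\log\frac{Z_t}Z .$$

*Proof.* Let $p=\operatorname{prox}_{tG}(x)$, $v=(x-p)/t\in\partial G(p)$ and $\Phi(x)=x-\tau v$. The map $\Phi$ is nonexpansive, being a convex combination of the identity and the prox. The subgradient inequality at $p$ reads
$$G(y)\ge M_G^t(x)+\frac t2\|v\|^2+\langle v,y-x\rangle .$$
Expanding the square and using $\tau\le t$, we obtain
$$\|\Phi(x)-y\|^2\le\|x-y\|^2+2\tau\big(G(y)-M_G^t(x)\big).\tag{5}$$

Let $\rho_k=\Phi_\#\mu_k$, so that $\mu_k=\rho_{k-1}*\mathcal N(0,2\tau I)$. We integrate (5) against an optimal coupling of $\mu_k$ and $\pi$ and add (2). All terms are finite, because $\mu_k$ has a bounded density and a finite second moment and $M^t_G$ grows at most quadratically. Since
$$\int G\,d\pi+H(\pi)=-\log Z,\qquad\int M_G^t\,d\mu_k+H(\mu_k)=\mathrm{KL}(\mu_k\|\pi^t)-\log Z_t,$$
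the result is
$$W_2^2(\rho_k,\pi)+2\tau\,\mathrm{KL}(\mu_k\|\pi^t)\le W_2^2(\rho_{k-1},\pi)+2\tau\log\frac{Z_t}Z.\tag{6}$$

By (5) with $y=x$ and Jensen's inequality,
$$W_2^2(\Phi_\#\pi,\pi)\le2\tau\int(G-M_G^t)\,d\pi\le2\tau\log(Z_t/Z).$$
Thus $W_2^2(\rho_0,\pi)\le2W^2+4\tau\log(Z_t/Z)$. Summing (6) finishes the proof. ∎

**Lemma 4.** *If $b\ge\kappa(t)$, $K\geq 1$ and $K\tau\ge W^2/b$, then $\mathcal T(\mu_K,\pi)\le103\,b$ and $\mathrm{TV}(\mu_K,\pi)\le4\sqrt b$.*

*Proof.* By Lemmas 1 and 3, $\mathrm{KL}(\mu_k\|\pi^t)\le4b$ for some $k\le K$. By the same lemmas and convexity, the averages $\frac1j\sum_{i=1}^j\mu_i$ have relative entropy at most $b+O(1/j)$ with respect to $\pi^t$. Sublevel sets of the relative entropy are weakly compact and the transition kernel is Feller. A limit point $\mu_*$ of the averages is therefore invariant and satisfies $\mathrm{KL}(\mu_*\|\pi^t)\le b$.

The function $u\mapsto\min\{u,\sqrt u\}$ is concave and increasing. So $\sqrt{\omega(x-y)}$ is a metric and $\mathcal T^{1/2}$ satisfies the triangle inequality. Driving two chains by the same noise shows that the kernel does not increase $\mathcal T$, whence $\mathcal T(\mu_K,\mu_*)\le\mathcal T(\mu_k,\mu_*)$. By Lemma 2,
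$$\mathcal T^{1/2}(\mu_K,\pi)\le\mathcal T^{1/2}(\mu_k,\pi)+2\,\mathcal T^{1/2}(\mu_*,\pi)\le\sqrt{20b}+2\sqrt{8b}\le\sqrt{103b}.$$
The same argument in total variation, with Pinsker's inequality, gives $\mathrm{TV}(\mu_K,\pi^t)\le\sqrt{2b}+2\sqrt{b/2}$. Finally, $\mathrm{TV}(\pi^t,\pi)\le\min\{1,b\}\le\sqrt b$. ∎

From now on $\varepsilon\in(0,1)$, and $D$ is an upper bound on the $W_2$ distance between $\pi$ and the initial law of Algorithm 1.

**Lemma 5.** *Let $b_n\ge\kappa(t_n)$ satisfy $b_1\le\varepsilon^2/64$ and $b_{n+1}\le2b_n$. Suppose that*
$$K_N\tau_N\ge\frac{D^2}{b_N},\qquad K_n\tau_n\ge206\,\sigma^2\Big(1+\frac{412Nb_n}\varepsilon\Big)\quad(n<N).\tag{7}$$
*Then the output of Algorithm 1 is within total variation distance $\varepsilon$ of $\pi$.*

*Proof.* Lemma 4 applies to level $N$ with $b=b_N$. Suppose that level $n<N$ receives a law $\mu$ with $\mathcal T(\mu,\pi)\le103b_{n+1}\le206b_n$. Take an optimal coupling $(X,Y)$ of $\mu$ and $\pi$, and put $\ell=1+412Nb_n/\varepsilon$. Let $\tilde X=X$ if $\|X-Y\|\le\ell\sigma$, and $\tilde X=Y$ otherwise. Then
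$$\mathbb P(\tilde X\ne X)\le\frac{206b_n}\ell\le\frac\varepsilon{2N},\qquad\mathbb E\|\tilde X-Y\|^2\le\ell\sigma^2\,\mathbb E\,\omega(X-Y)\le206\,\ell\sigma^2b_n.$$
If level $n$ is started from $\tilde X$, then (7) lets us apply Lemma 4 with $b=b_n$, and the induction continues.

The modified process ends within $4\sqrt{b_1}\le\varepsilon/2$ of $\pi$ in total variation. Each of the $N-1$ modifications changes the output law by at most $\varepsilon/(2N)$. ∎

**Proposition 1.** *Let Assumption 1 hold and put $t_*=\varepsilon^4/(640\Lambda)^2$. Algorithm 1 reaches total variation error $\varepsilon$ in each of the following cases.*

1. *Let $t_n=\tau_n=2^{n-1}t_*$, let $N$ be the first index with $t_N\ge D/\Lambda$, and let $K_n=\lceil C\,C_P\Lambda^2\varepsilon^{-4}(1+N\varepsilon)\rceil$ for all $n$. The total number of steps is*
$$O\Big(\frac{C_P\Lambda^2}{\varepsilon^4}\log^2\frac{2+\Lambda D}\varepsilon\Big).$$
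2. *Let $t_n=\tau_n=t_*$ throughout. Then $\tilde O\big(\Lambda^2\varepsilon^{-4}(C_P+\sqrt{C_P}\,D/\varepsilon)\big)$ steps suffice.*

*Proof.* Applying (3) to two antipodal points of the ball shows $\sigma\Lambda\ge\frac12$, so rounding up the $K_n$ is harmless. Also $\kappa(t_*)\le\varepsilon^2/64$.

For 1), take $b_n=\kappa(t_n)$, so that $b_{n+1}\le 2b_n$. The first condition in (7) holds because $t_Nb_N\ge\Lambda^2t_N^2\ge D^2$. Since $\kappa(t)/t$ decreases, $(1+Nb_n/\varepsilon)/t_n\le(1+N\varepsilon)/t_*$, which gives the second.

For 2), take $b_n=2^{n-1}\varepsilon^2/64$ and let $N$ be the first index with $b_N\ge D/\sigma$. Then $D^2/b_N\le\sigma D$ and $\sum_{n<N}b_n\le2D/\sigma$. The right-hand sides of (7) therefore sum to at most $CN(\sigma^2+\sigma D/\varepsilon)$. Divide by $t_*$. ∎

**Corollary 1.** *Let $d\ge2$ and let $\pi$ be nearly isotropic and log-concave. DAZ reaches error $\varepsilon$ in $\tilde O(d^2\varepsilon^{-4})$ steps from any point within distance $\operatorname{poly}(d)$ of $\bar x$, which includes every minimizer of $G$. A single envelope does so in $\tilde O(d^3\varepsilon^{-5})$ steps from a minimizer and in $\tilde O(d^{5/2}\varepsilon^{-5})$ steps from $\bar x$.*

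*Proof.* An isotropic log-concave density is at least $e^{-Cd}$ times its maximum on the ball of radius $1/9$ around its barycenter [18, Theorem 5.14]. So we may take $\Lambda=Cd$. Klartag [19] proved $C_P\le C\|\operatorname{Cov}(\pi)\|\log d$ for log-concave $\pi$. For the barycenter we may take $D=2\sqrt d$. For a minimizer, (3) allows $D=2\sigma d+2\sqrt d$. ∎

The dimension-free Poincaré bound announced in [20] would remove one logarithmic factor.

### B. Relation to Diffusion Models

Along the path of a diffusion model, $\pi*\mathcal N(0,tI)$ has Poincaré constant at most $C_P+t$. One might try to explain Corollary 1 by a similar bound for $\pi^t$. No such bound holds, which is why Lemma 2 uses only the Poincaré constant of $\pi$.

**Lemma 6.** *For all large $d$ there is a nearly isotropic log-concave $\pi$ such that, for $t=3$, the Poincaré constant of $\pi^t$ is at least $cd^2$.*

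*Proof.* Let $m=d-1$ and write $x=(s,y)\in\mathbb R\times\mathbb R^m$. Let $G=\frac12\|y\|^2$ on $\{\|y\|^2+2|s|\le m/2\}$ and $G=\infty$ elsewhere. With $v=m/2-\|y\|^2$, the density of $(s,v)$ under $\pi$ is proportional to $(1-2v/m)^{m/2-1}e^{v/2}$ on $\{2|s|\le v\le m/2\}$. This function tends to $e^{-v/2}$ and is at most $e^{-v/4}$ for $m\ge8$. Hence $\operatorname{Var}s\to2$ and $\operatorname{Var}y_i\to\frac12$. The covariance is diagonal by symmetry, so $\pi$ is nearly isotropic.

Relaxing the constraint to $|s|\le m/4$ shows
$$M_G^3(s,y)\ge\tfrac18\|y\|^2+\tfrac16(|s|-m/4)_+^2 .$$
Equality holds if $|s|\le m/16$ and $\|y\|^2\le6m$, since $(s,y/4)$ is then feasible. Under $\mathcal N(0,4I)$ the event $\|y\|^2\le6m$ has probability tending to one. So the $s$-marginal of $\pi^t$ has density at least $c/m$ on $[-m/16,m/16]$, and its variance is at least $cd^2$. ∎

## III. Worst-Case Examples

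We now show that all exponents of $d$ in Corollary 1 are optimal. In this section the steps are numbered chronologically and $n$ is their total number. A schedule is a deterministic sequence $\gamma_1\ge\dots\ge\gamma_n>0$, and
$$P_k=\operatorname{prox}_{\gamma_kG}(X_{k-1}),\qquad X_k=P_k+\sqrt{2\gamma_k}\,\xi_k .\tag{8}$$
This covers every run of Algorithm 1 whose step sizes equal its Moreau parameters. We call $(P_k-X_{k-1})/\gamma_k\in-\partial G(P_k)$ the *drift*. Superscripts denote coordinates, and we no longer normalize $\min G$.

### A. A Single Envelope

**Proposition 2.** *Let $d$ be large and $\varepsilon\le\frac14$. There is a nearly isotropic log-concave target on which every constant schedule, started at any minimizer, needs at least $cd^3\varepsilon^{-2}$ steps to reach total variation error $\varepsilon$. There is another on which it needs at least $cd^{5/2}\varepsilon^{-2}$ steps from the barycenter.*

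*Proof.* Let $m=\lfloor d/2\rfloor$ and $m'=d-1-m$. For $\beta\in\{2,\sqrt m\}$ and $(s,y,z)\in\mathbb R\times\mathbb R^m\times[-1,1]^{m'}$ put
$$G(s,y,z)=\max\{\|y\|_1,\;m/2-\beta s\}+|s|,$$
and let $G=\infty$ elsewhere. Let $\pi_0\propto e^{-\|y\|_1-|s|}$ on the same domain. We have $e^{-G}\le e^{-\|y\|_1-|s|}$, with equality on a set whose $\pi_0$-measure tends to one. So $\pi\le(1+o(1))\pi_0$, and the first two moments of each coordinate converge to those under $\pi_0$. The covariance is diagonal by symmetry, with entries $2+o(1)$ and $\frac13$. The barycenter is $(o(1),0,0)$.

Suppose that $n$ steps of size $\gamma$ reach error $\varepsilon$. Clearly $n\ge1$.

*Step 1: the step size is small.* The $z$-coordinates of $X_n$ are independent. Each has a density $f$ which is a convolution with $\mathcal N(0,2\gamma)$, so $f(u)e^{u^2/4\gamma}$ is log-convex. With $w=\min\{\sqrt\gamma,1\}$ and $\phi=\sqrt{2f}$, this gives
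$$\phi(u)^2\le e^{1/4}\phi(u-w)\phi(u+w).$$
Since $(\frac34)^2>e^{1/4}\cdot\frac54\cdot\frac14$, for each $u\in(1-w,1)$ the function $\phi$ differs from $\mathbf 1_{[-1,1]}$ by at least $\frac14$ at one of the points $u-w,u,u+w$. Thus $\int(\phi-\mathbf 1_{[-1,1]})^2\ge w/16$. Equivalently, the Hellinger affinity $\int_{-1}^1\sqrt{f/2}$ is at most $1-w/64$.

Affinities multiply over independent coordinates and bound $1-\mathrm{TV}$ from above. So $1-\varepsilon\le e^{-m'w/64}$, and for large $d$
$$\gamma\le(128\,\varepsilon/m')^2.\tag{9}$$

*Step 2: starting at a minimizer.* Let $\beta=2$, and let $B_k=\sqrt{2\gamma}\sum_{j\le k}\xi_j$. Every minimizer has $s=m/4$, and the drift of $s$ is at least $-1$. Hence $X_n^s\ge m/4-n\gamma+B_n^s$. If $n\gamma\le m/8$, then $\mathbb P(X_n^s\ge m/8)\ge\frac12$, whereas $\pi(s\ge m/8)\to0$. So $n\gamma>m/8$, and (9) gives the first claim.

*Step 3: starting at the barycenter.* Let $\beta=\sqrt m$, $\delta=10^{-3}$ and $k_0=\lfloor\delta/\gamma\rfloor$. The drift of each $y_i$ has modulus at most one, and the prox does not increase $|y_i|$. By Doob's inequality, the independent variables $\max_{k\le k_0}|B_k^{y_i}|$ have second moments at most $8\delta$. Since $\delta+\sqrt{8\delta}<\frac18$, Chebyshev's inequality shows that with probability tending to one
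$$\|X_k^y\|_1\le m/8\quad\text{for all }k\le k_0.\tag{10}$$
As $\pi(\|y\|_1\le m/8)\to0$, we must have $n>k_0$.

On the event (10), at each step $k\le k_0$ either $P_k^s\ge3\sqrt m/8$, or only the second term of the maximum is active at $P_k$. In the latter case the drift of $s$ is at least $\sqrt m-1$. The drift of $s$ is always at least $-1$. Whether or not the former case ever occurs, it follows for large $d$ that
$$X_n^s\ge\delta\sqrt m/2-n\gamma-2\max_{k\le n}|B_k^s| .$$
If $n\gamma\le\delta\sqrt m/4$, the maximum is of order at most $m^{1/4}$ and $X_n^s\to\infty$ in probability, a contradiction. So $n\gamma>\delta\sqrt m/4$, and (9) gives the second claim. ∎

### B. Arbitrary Schedules

A schedule may drop abruptly, and one abrupt drop can do the work of many small steps. We therefore choose the target after the schedule. Its walls exert a force on a distinguished coordinate, but the prox detects this force only when the slope at the wall is of a particular order $\lambda$. We pick an order which the schedule rarely produces.

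**Proposition 3.** *There are $c,\varepsilon_0>0$ such that the following holds for $d\ge2$ and $\varepsilon\le\varepsilon_0$. If a schedule, started at a minimizer, reaches total variation error $\varepsilon$ for every nearly isotropic log-concave target and every choice of minimizer, then $n\ge cd^2\varepsilon^{-2}$. The same holds for a schedule started at the barycenter.*

*Proof.* Let $m=d-1$ and let $\Pi$ be the projection onto $[-1,1]$. Put
$$R_k=\sum_{j\ge k}\gamma_j,\qquad w_k=\prod_{j\ge k}(1+\gamma_j)^{-1}.$$
Then $w_k(1+R_k)\le1$ and $w_{k+1}-w_k=\gamma_kw_k$.

*Step 1: two necessary conditions.* Run the schedule on $G=\|x\|_1$ from $0$, and look at one coordinate. For $\varepsilon_0\le\frac18$ we need $\mathbb P(|X_n|\le1)\ge\frac12$ and $\mathbb P(|X_n|>1)\ge0.24$. Since $\mathbb EX_n^2\le2R_1$, the second condition gives $R_1\ge0.12$.

For $k\ge2$, the value $X_n$ lies within $R_k$ of $P_{k-1}+\sum_{j\ge k-1}\sqrt{2\gamma_j}\,\xi_j$. The density of this variable is at most $1/(2\sqrt{2\gamma_{k-1}})$, so the first condition bounds $\gamma_{k-1}$. Altogether,
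$$w_1\le0.9,\qquad\sqrt{2\gamma_{k-1}}\le2(1+R_k)\quad(2\le k\le n).\tag{11}$$

*Step 2: a reference chain.* Let $(\bar P_k,\bar X_k)$ be the chain (8) for the uniform law on $[-1,1]$, started at $0$. Let $\bar J_k=|\bar X_{k-1}-\bar P_k|$, so that $\bar J_1=0$. We claim that
$$\sum_kw_k\,\mathbb E\bar J_k\le13.\tag{12}$$

The indices $k\geq2$ with $\gamma_{k-1}\le1$ form a final segment. Put $a_k=\mathbb E\bar P_k^2\in[0,1]$. From $\bar X_{k-1}^2\ge\bar P_k^2+2\bar J_k$ we get $2\mathbb E\bar J_k\le a_{k-1}-a_k+2\gamma_{k-1}$. On this segment, summation by parts gives $\sum w_k(a_{k-1}-a_k)\le1$, and $\sum w_k\gamma_{k-1}\le2\sum w_{k-1}\gamma_{k-1}\le2$. So it contributes at most $\frac52$.

For the other indices, (11) gives $w_k\mathbb E\bar J_k\le w_k\sqrt{2\gamma_{k-1}}\le2\zeta_k$, where $\zeta_k=w_k(1+R_k)\le1$. For all but the last two of them $\gamma_k,\gamma_{k+1}>1$, and then
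$$\frac{\zeta_k}{\zeta_{k+1}}=1-\frac{\gamma_kR_{k+1}}{(1+\gamma_k)(1+R_{k+1})}\le\frac34 .$$
These indices thus contribute at most $10$, which proves (12).

Let $q\in\mathbb N$ and $A>0$ be absolute constants, to be fixed at the end. For the $q$ values $\lambda=16^{-j}m/(A\varepsilon)$, $0\le j<q$, the intervals $[\lambda/2,4\lambda]$ are disjoint. By (12), one of these values satisfies
$$\sum_kw_k\,\mathbb E\big[\bar J_k\,\mathbf 1\{\bar J_k/\gamma_k\in[\lambda/2,4\lambda]\}\big]\le13/q.\tag{13}$$
We fix this $\lambda$. Choosing $\varepsilon_0$ small in terms of $q$ and $A$, we may assume that $\lambda\ge24q$ and that $m/\lambda$ is as small as we wish.

*Step 3: the target.* Let $\psi(s,z)=\max\{0,\;z,\;2z+s-2,\;3z-6\}$. For $(s,y)\in[-1,1]\times[-1,1]^m$ put
$$G(s,y)=\frac{s^2}2+\sum_{i=1}^m\psi\big(s,\;\lambda(|y_i|-1)+6\big),$$
and let $G=\infty$ elsewhere. This function is convex and is minimized at $0$. The sum vanishes when all $|y_i|\le1-6/\lambda$. So $\pi$ is within $6m/\lambda$ in total variation of the product of a truncated Gaussian and uniform laws, whose variances are $0.29\ldots$ and $\frac13$. The covariance is diagonal by symmetry, so $\pi$ is nearly isotropic.

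The density of $s$ is
$$p(s)\propto e^{-s^2/2}\big(1-\chi(s)/\lambda\big)^m,\qquad\chi(s)=\int_0^6\big(1-e^{-\psi(s,z)}\big)\,dz .$$
The function $\chi$ is nondecreasing. For $s\in[0,1]$ and $z\in[2,4]$ the third piece of $\psi$ is maximal, so $\chi(s)-\chi(-s)\ge cs$ and $p(s)\le e^{-csm/\lambda}p(-s)$. Since $p$ is bounded below by an absolute constant, there is an absolute $c_1>0$ with
$$\bar s:=\int s\,d\pi\le-c_1m/\lambda.\tag{14}$$
We run (8) from the minimizer $0$ or from the barycenter $(\bar s,0)$.

*Step 4: the proximal map.* The superscript $i$ now refers to $y_i$. Put $J_k^i=|X_{k-1}^i-P_k^i|$. A subgradient of a maximum of affine functions is a convex combination of the active gradients. In the optimality condition for $P_k$, let $\alpha_k^i\in[0,1]$ be the weight of the third piece in the $i$-th summand. That condition has three consequences.

(a) $P_k^s=\Pi\big((X_{k-1}^s-\gamma_k\sum_i\alpha_k^i)/(1+\gamma_k)\big)$.

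(b) $P_k^i$ is the projection of $X_{k-1}^i$ onto $[-\ell,\ell]$ for some random $\ell\in[1-6/\lambda,1]$. Indeed, if $J_k^i>0$, then $|P_k^i|\ge1-6/\lambda$ and $X_{k-1}^i-P_k^i$ has the sign of $P_k^i$.

(c) If $\alpha_k^i>0$, then $\lambda\gamma_k\le J_k^i\le3\lambda\gamma_k$. Indeed, the third piece is active only for $z\in[2-s,4+s]\subset[1,5]$, where the zero piece and the constraint $|y_i|\le1$ are both inactive.

Drive a copy of the reference chain by the noise of coordinate $i$. The projection of $x$ onto $[-\ell,\ell]$ is $1$-Lipschitz in $(x,\ell)$ for the maximum norm. So (b) and induction give $|P_k^i-\bar P_k^i|\le6/\lambda$, and hence
$$|J_k^i-\bar J_k^i|\le12/\lambda.\tag{15}$$

*Step 5: a short schedule misses the force.* Suppose that $n\le\lambda^2/(24q^2)$. We show that for each $i$
$$\sum_kw_k\gamma_k\,\mathbb E\alpha_k^i\le\frac{30}{q\lambda}.\tag{16}$$
If $\gamma_k\ge24/\lambda^2$ and $\alpha_k^i>0$, then (c) and (15) give $\bar J_k^i/\gamma_k\in[\lambda/2,4\lambda]$. In particular $\gamma_k\le2\bar J_k^i/\lambda$. By (13), these steps contribute at most $26/(q\lambda)$.

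The remaining steps, if any, form a final segment $k\ge k_1$ with $R_{k_1}\le q^{-2}$. Step $k_1$ contributes at most $24/\lambda^2\le1/(q\lambda)$. For the later steps let $f(u)=(|u|-1+1/q)_+^2$. By (b) and $6/\lambda\le1/(2q)$,
$$f(X_{k-1}^i)-f(P_k^i)\ge J_k^i/q.$$
Since $f'$ is $2$-Lipschitz, $\mathbb Ef(X_{k-1}^i)\le\mathbb Ef(P_{k-1}^i)+2\gamma_{k-1}$. Summing over $k>k_1$,
$$\frac1q\sum_{k>k_1}\mathbb EJ_k^i\le\mathbb Ef(P_{k_1}^i)+2R_{k_1}\le\frac3{q^2}.$$
By (c) we have $\gamma_k\alpha_k^i\le J_k^i/\lambda$, so these steps contribute at most $3/(q\lambda)$. This proves (16).

*Step 6: conclusion.* Let $S_k$ start at $0$ and follow the recursion for $X_k^s$, with the same noise but with all $\alpha_k^i$ in (a) set to zero. Its law is symmetric, so $\mathbb E\,\Pi(S_n)=0$. By (a),
$$|X_n^s-S_n|\le w_1|\bar s|+\sum_kw_k\gamma_k\sum_i\alpha_k^i .$$
Take $q=\lceil600/c_1\rceil$ and $A=80/c_1$. We test with $\Pi(s)$, which is bounded by one, and use (11), (14) and (16):
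$$2\,\mathrm{TV}(\operatorname{law}X_n,\pi)\ge|\bar s|-|\mathbb E\,\Pi(X_n^s)|\ge\frac{|\bar s|}{10}-\frac{30m}{q\lambda}\ge\frac{c_1m}{20\lambda}\ge4\varepsilon .$$
This contradicts the assumed accuracy. Hence $n>\lambda^2/(24q^2)\ge cd^2\varepsilon^{-2}$. ∎

## IV. Conclusion and Future Work

On nearly isotropic log-concave targets, successive Moreau envelopes lower the worst-case cost from $d^3$ or $d^{5/2}$, depending on the start, to $d^2$. Halving the parameter at regular intervals is optimal in the dimension, up to logarithms.

Several questions remain. The dependence of DAZ on the accuracy is only located between $\varepsilon^{-2}$ and $\varepsilon^{-4}$. Our lower bounds concern the iteration (8), and say nothing about other algorithms that use the proximal map. The upper bound does not yet cover the variant with one step per level, or a separate smooth term $F$, both of which appear in the experiments of [1].

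## References

[1] A. Habring, A. Falk, and T. Pock, "Diffusion at absolute zero: Langevin sampling using successive Moreau envelopes," arXiv:2502.01358, 2025.

[2] A. Habring, A. Falk, M. Zach, and T. Pock, "Diffusion at absolute zero: Langevin sampling using successive Moreau envelopes," extended version, arXiv:2503.22258, 2025.

[3] A. Habring and M. Zach, "Forward-KL convergence of time-inhomogeneous Langevin diffusions," arXiv:2601.22349, 2026.

[4] M. Pereyra, "Proximal Markov chain Monte Carlo algorithms," *Stat. Comput.*, vol. 26, 2016.

[5] A. Durmus, É. Moulines, and M. Pereyra, "Efficient Bayesian computation by proximal Markov chain Monte Carlo: When Langevin meets Moreau," *SIAM J. Imaging Sci.*, vol. 11, 2018.

[6] Y. Song and S. Ermon, "Generative modeling by estimating gradients of the data distribution," in *NeurIPS*, 2019.

[7] S. Bubeck, R. Eldan, and J. Lehec, "Sampling from a log-concave distribution with projected Langevin Monte Carlo," *Discrete Comput. Geom.*, vol. 59, 2018.

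[8] N. Brosse, A. Durmus, É. Moulines, and M. Pereyra, "Sampling from a log-concave distribution with compact support with proximal Langevin Monte Carlo," in *COLT*, 2017.

[9] J. Lehec, "The Langevin Monte Carlo algorithm in the non-smooth log-concave case," *Ann. Appl. Probab.*, vol. 33, 2023; arXiv:2101.10695.

[10] Y. Xin and Z. Zhang, "Active-trace complexity bounds for Moreau–Yosida unadjusted Langevin sampling," arXiv:2608.13467, 2026.

[11] Y. Xin and Z. Zhang, "Near-linear accuracy bounds for Moreau–Yosida unadjusted Langevin sampling," arXiv:2609.40193, 2026.

[12] Y. Kook and S. S. Vempala, "Thin-shell stability of Gaussian cooling: Logconcave sampling with sesteric complexity from a cold start," arXiv:2609.15884, 2026.

[13] A. Durmus, S. Majewski, and B. Miasojedow, "Analysis of Langevin Monte Carlo via convex optimization," *J. Mach. Learn. Res.*, vol. 20, 2019.

[14] E. Bernton, "Langevin Monte Carlo and JKO splitting," in *COLT*, 2018.

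[15] V. Roulet and A. d'Aspremont, "Sharpness, restart, and acceleration," *SIAM J. Optim.*, vol. 30, 2020.

[16] S. G. Bobkov, I. Gentil, and M. Ledoux, "Hypercontractivity of Hamilton–Jacobi equations," *J. Math. Pures Appl.*, vol. 80, 2001.

[17] C. Villani, *Optimal Transport: Old and New*. Springer, 2009.

[18] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures Algorithms*, vol. 30, 2007.

[19] B. Klartag, "Logarithmic bounds for isoperimetry and slices of convex sets," *Ars Inveniendi Analytica*, 2023.

[20] K. Balasubramanian and S. Kasiviswanathan, "A dimension-free bound on the Poincaré constant of isotropic log-concave measures," arXiv:2610.07728, 2026.
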